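# Extending Optimal Spanning Trees to Exact Graphical Models: Conditions, Bounds, and an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many learning algorithms construct an optimal spanning tree and afterwards only add edges. We ask whether this first step can rule out every exact model with small cliques. Suppose that a discrete distribution on $n$ attributes has an exact model with hypertree structure and cliques of size at most $k+1$, and that each attribute takes each value with probability at least $\delta$ given all the others. We prove that a spanning tree in which all but $d$ edges have mutual information at least $\tau\le1$ extends to an exact model with cliques of size at most $k+1+d+(2/\tau)^c$, where $c$ depends only on $k$ and $\delta$. Neither $\delta$ nor $\tau$ can be removed from such a bound. Under the same assumptions, with $k,\delta,\tau$ fixed and $d=O(\log n)$, the tree guides a polynomial time algorithm to a model with cliques of the original size $k+1$. It reaches total variation error $\varepsilon$ from $O(n\log(n/\varepsilon)/\varepsilon^2)$ sample cases. For Gaussian distributions whose correlation matrix has condition number $\kappa$, cliques of size $O(\kappa k^2)$ suffice without any condition on the edge weights. This order is attained once $k$ and $\kappa$ exceed absolute constants.

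**Keywords:** Graphical Model, Learning from Data, Optimal Spanning Tree, Treewidth

## 1 Introduction

The cost of inference in a graphical model is governed by the largest clique of its join tree. Among models with cliques of size two, the best one is an optimal spanning tree [7]. For cliques of size three, finding the best model is already NP-hard [18], and the approximation guarantee of [12] deteriorates quickly with the clique size. A popular response is to construct the optimal spanning tree first and to build on it. This is done for polytrees [16], for vine copulas [10], and by Borgelt and Kruse [3], who add edges in such a way that all cliques have at most three nodes.

Borgelt and Kruse point out two shortcomings of their method. It may miss an exact model with small cliques although one exists, and the clique size is not a parameter. Behind both lies a question that does not depend on the rule for adding edges: *if there is an exact model with small cliques, is there also one that contains the optimal spanning tree?* The tree may join attributes that are only indirectly dependent. Its union with the true graph could therefore be an expander, and then no rule for adding edges could succeed.

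In this paper we give conditions under which this cannot happen and show that it does happen when they are dropped. Our main result concerns discrete models with small cliques and conditional probabilities bounded away from zero. In such a model only polynomially many attributes in $1/\tau$ can carry information $\tau$ about a given small set, however large the model is (Theorem 1). Hence a tree with few weak edges has an exact extension with small cliques (Theorem 2). No bound on the degrees, no weak coupling condition and no faithfulness is required.

The same fact makes the tree a guide for the search. If it has few weak edges, we can learn a model of the original clique size in polynomial time from nearly linearly many cases (Theorem 3). Under our assumptions this removes both shortcomings. Theorem 4 gives the counterexamples, and Theorem 5 determines the order of the clique size needed in the Gaussian case.

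## 2 Optimal Spanning Trees

Let $P$ be a distribution on a set $V$ of $n$ attributes. We write $X_S$ for the values of the attributes in $S$, and $H$ and $I$ for entropy and mutual information, with natural logarithms. Except in Theorem 5 all domains are finite.

An *optimal spanning tree* maximizes the sum of $I(a;b)$ over its edges. Given a threshold $\tau\in(0,1]$, we call a pair $\{a,b\}$ *strong* if $I(a;b)\ge\tau$ and *weak* otherwise. By Kruskal's algorithm, the number of weak edges of an optimal spanning tree is one less than the number of components of the graph of strong pairs. No spanning tree has fewer.

An undirected graph $G$ is an *exact model* of $P$ if it has hypertree structure (is chordal) and separation in $G$ implies conditional independence in $P$. The converse implication is not required. The *width* of $G$ is the size of its largest clique minus one. An *exact extension* of a spanning tree is an exact model that contains it.

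We use the following standard notions and facts [11, 14, 17].

* A *tree decomposition* of a graph assigns sets of attributes, the *bags*, to the nodes of a tree. Every edge lies in a bag, and the bags containing any one attribute form a nonempty subtree. A graph has *treewidth* at most $w$ if it has a tree decomposition with bags of size at most $w+1$. Equivalently, it is contained in a chordal graph of width at most $w$.
* A distribution factorizes over the bags of any tree decomposition of an exact model. Hence the intersection of two adjacent bags, their *separator*, renders the two sides conditionally independent.
* A *$k$-tree* is built from a clique $S_0$ of size $k$ by repeatedly joining a new node $v$ to an existing clique $S_v$ of size $k$. Any $k$-clique of the result can serve as $S_0$. For $n>k$, every graph of treewidth at most $k$ is contained in a $k$-tree on the same nodes.

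If $\hat H$ denotes empirical entropy, the maximum log-likelihood per case of a $k$-tree is the negative of

$$\hat H(S_0)+\sum_{v\notin S_0}\hat H(v\mid S_v).\tag{1}$$

Finally, for $0<\delta\le\frac12$ we call $P$ *$\delta$-positive* if it is strictly positive and

$$P(X_v=x\mid X_{V\setminus\{v\}}=y)\ge\delta\qquad\text{for all }v,x,y.$$

Conditions of this kind are customary in learning Markov networks [4, 13]. It follows that each domain has at most $1/\delta$ values and that $P(x_U\mid x_Z)\ge\delta^{|U|}$ for disjoint sets $U$ and $Z$.

## 3 Extending Spanning Trees

If a set $S$ separates the ends of a strong edge, both ends must carry information at least $\tau$ about $S$. We therefore count the attributes that can do so.

**Theorem 1:** For every $k\ge1$ and $\delta$ there is a constant $c=c(k,\delta)$ with the following property. Let $P$ be $\delta$-positive and have an exact model of width at most $k$. Then for every set $S$ of at most $k+1$ attributes and every $\tau\in(0,1]$, at most $(2/\tau)^c$ attributes $b$ satisfy $I(b;S)\ge\tau$.

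The idea is that if many attributes are correlated with the same event, then every weighted average of them has a large variance. We construct an average with a small variance. Recursions over separators are a known way to compare variances in spin systems [6], but a constant factor lost at every separator would ruin the bound. The main point is to pay this factor only once for a whole path of the decomposition.

**Proof:** Put $r=k+1$, $\beta=\delta/2$, and

$$K_0=1,\qquad K_j=3\beta^{-j-1}K_{j-1},\qquad K=K_r,\qquad \alpha=\frac1{2K}.$$

*Step 1: Reduction to covariances.* Suppose that $M\ge1$ attributes $b$ satisfy $I(b;S)\ge\tau$. Mutual information is bounded by the $\chi^2$ measure, so for each of them

$$\tau\le\sum_{x,s}\frac{\bigl(P(X_b=x,X_S=s)-P(X_b=x)P(X_S=s)\bigr)^2}{P(X_b=x)P(X_S=s)}.$$

There are at most $\delta^{-r-1}$ terms, and each denominator is at least $\delta^{r+1}$. Hence one of the differences in the numerators has absolute value at least $\omega=\sqrt\tau\,\delta^{r+1}$.

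The same value $s$ serves for a set $B$ of at least $\delta^rM$ of these attributes. Let $g$ be $1$ if $X_S=s$ and $0$ otherwise. For each $b\in B$, either the event $X_b=x$ or its complement gives a $\{0,1\}$-valued function $f_b(X_b)$ with $\mathrm{Cov}(f_b,g)\ge\omega$.

For each $b\in B$ we introduce a new $\{0,1\}$-valued variable $Y_b$, called a *probe*. The probes are independent given $X_V$, and

$$P(Y_b=1\mid X_V)=\frac{1+f_b(X_b)}3.$$

Then $\mathrm{Cov}(Y_b,g)\ge\omega/3$. Each attribute has at most one probe, whose conditional probabilities lie in $[\frac13,\frac23]$. So each attribute still takes each value with probability at least $\beta$, given all other attributes and all probes.

A *context* is the distribution obtained by fixing the values of some attributes, possibly none. For a real function $W$ of the probes, let $\|W\|^2$ be its largest variance in any context.

In any context, let $z$ be an attribute that is not fixed and $x$ any of its values. Every value $y$ of the probes satisfies $P(y)\le P(y,X_z=x)/\beta\le P(y\mid X_z=x)/\beta$. Applying this to the squared deviation of $W$ from its conditional mean gives

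$$\mathrm{Var}(W)\le\beta^{-1}\,\mathrm{Var}(W\mid X_z=x).\tag{2}$$

Now take a rooted tree decomposition of the exact model with bags of size at most $r$. For each $b\in B$ attach a leaf with bag $\{b,Y_b\}$ to a bag containing $b$. By duplicating the original bags we arrange that each node has at most two children. The joint distribution of attributes and probes factorizes over this decomposition. Each separator consists of at most $r$ attributes and contains no probe.

*Step 2: Sums along a path.* Let $t_1,\dots,t_L$ be a path in the decomposition. Deleting its edges splits the tree into $L$ parts. Let $W_i$ be a function of the probes in the part containing $t_i$. We claim that

$$\|W_1+\dots+W_L\|^2\le K\sum_{i=1}^L\|W_i\|^2.\tag{3}$$

Fix a context, and let $S_i$ be the set of attributes that are not fixed in the separator of $t_i$ and $t_{i+1}$. We show by induction on $j$, for all contexts and all ranges of consecutive indices: if each $S_i$ between two indices of the range has at most $j$ elements, then the sum of the $W_i$ over the range has variance at most $K_j\sum\|W_i\|^2$. The case $j=r$ is (3).

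For $j=0$ the summands are independent. For $j\ge1$ we divide the range into blocks from left to right. A block that starts at $p$ ends at the largest $q>p$ in the range for which $S_p,\dots,S_{q-1}$ have a common attribute. If there is no such $q$, it ends at $q=p$. Let $U_h$ be the sum of the $W_i$ over block $h$. Then

$$\sigma_h^2:=\mathrm{Var}(U_h)\le\beta^{-1}K_{j-1}\sum_{i\text{ in block }h}\|W_i\|^2.\tag{4}$$

This is clear for a block with one index. For a longer block we fix the value of the common attribute and apply (2) and the induction hypothesis.

Let $R_h$ be the set $S_i$ between blocks $h$ and $h+1$. The sets $R_{h-1}$ and $R_h$ are disjoint. Indeed, if block $h$ runs from $p$ to $q$, an attribute in both $S_{p-1}$ and $S_q$ would lie in all of $S_p,\dots,S_q$, and the block would be longer. Therefore $X_{R_1},X_{R_2},\dots$ is a Markov chain in which every transition probability is at least $\theta=\beta^j$. (An empty set has one value.)

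We now use Doeblin's classical argument. If $\pi$ is the distribution of $X_{R_h}$, the transition kernel into $R_h$ can be written as $\theta\pi+(1-\theta)\Gamma$, where the kernel $\Gamma$ also carries the distribution of $X_{R_{h-1}}$ to $\pi$. By Jensen's inequality, taking the conditional expectation over one step thus multiplies the standard deviation of a function by at most $1-\theta$. For $h<h'$ the separation property gives

$$\mathrm{Cov}(U_h,U_{h'})=\mathrm{Cov}\bigl(E[U_h\mid X_{R_h}],\,E[U_{h'}\mid X_{R_{h'-1}}]\bigr)\le(1-\theta)^{h'-h-1}\sigma_h\sigma_{h'}.$$

Since $\sum_h\sigma_h\sigma_{h+l}\le\sum_h\sigma_h^2$ for every $l$, we obtain

$$\mathrm{Var}\Bigl(\sum_hU_h\Bigr)\le\Bigl(1+\frac2\theta\Bigr)\sum_h\sigma_h^2\le3\beta^{-j}\sum_h\sigma_h^2.$$

Together with (4) this completes the induction.

*Step 3: Averages over a subtree.* We claim that if the subtree rooted at a node $t$ contains $m\ge1$ probes, then some convex combination $W$ of these probes satisfies

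$$\|W\|^2\le2m^{-\alpha}.\tag{5}$$

We use induction on $m$. If $m^\alpha\le2$, a single probe will do. Otherwise we descend from $t$, always to a child whose subtree has the most probes, until we reach a probe. Let $m_1,\dots,m_l$ be the nonzero numbers of probes in the subtrees that branch off this path, from top to bottom. Put $n_0=m$ and $n_i=n_{i-1}-m_i$. Then $n_l=1$ and $m_i\le n_i<m$. By concavity,

$$n_{i-1}^\alpha-n_i^\alpha\le\alpha\,m_i\,n_i^{\alpha-1}\le\alpha\,m_i^\alpha.$$

Summing over $i$ yields

$$A:=\sum_{i=1}^lm_i^\alpha\ge\frac{m^\alpha-1}{\alpha}\ge\frac{m^\alpha}{2\alpha}=Km^\alpha.$$

Let $W_i$ be the combination that the induction hypothesis provides for the $i$-th subtree, and put $W=\sum_i(m_i^\alpha/A)\,W_i$. The subtrees branch off at different nodes of the path, so (3) applies and gives

$$\|W\|^2\le K\sum_i\frac{m_i^{2\alpha}}{A^2}\cdot2m_i^{-\alpha}=\frac{2K}A\le2m^{-\alpha}.$$

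*Step 4: Conclusion.* Apply (5) to the root. Since $W$ is a convex combination, $\mathrm{Cov}(W,g)\ge\omega/3$. Since $\mathrm{Var}(g)\le\frac14$, the Cauchy–Schwarz inequality gives $\omega^2/9\le|B|^{-\alpha}/2$. Hence

$$M\le\delta^{-r}|B|\le\delta^{-r}\Bigl(\frac9{2\tau\delta^{2r+2}}\Bigr)^{2K}.$$

As $2/\tau\ge2$, this is at most $(2/\tau)^c$ for a constant $c=(2/\delta)^{O(k^2)}$. □

We can now insert all strong pairs at once into the decomposition of the true model.

**Theorem 2:** Let $P$ be $\delta$-positive and have an exact model of width at most $k$, and let $\tau\in(0,1]$. Every spanning tree with at most $d$ weak edges has an exact extension of width at most

$$k+d+(2/\tau)^{c(k,\delta)}.$$

The extension can be chosen to contain all strong pairs.

**Proof:** Take a tree decomposition of the exact model with bags $S_t$ of size at most $k+1$. Enlarge each bag to

$$S_t'=S_t\cup\{b: I(b;S_t)\ge\tau\}.$$

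We check that the enlarged bags containing an attribute $b$ form a subtree. Fix $t_0$ with $b\in S_{t_0}$, let $b\in S'_t$, and let $u$ lie on the path from $t_0$ to $t$. If $b\in S_t$, then $b\in S_u$. Otherwise we use that $X_b$ and $X_{S_t}$ are independent given $X_{S_u}$. The data processing inequality gives $I(b;S_u)\ge I(b;S_t)\ge\tau$. In both cases $b\in S_u'$.

If $\{a,b\}$ is strong and $a\in S_t$, then $I(b;S_t)\ge I(b;a)\ge\tau$, so $S'_t$ contains both attributes. Finally, we add one end of each weak tree edge to every bag. By Theorem 1 the bags now have size at most $k+1+d+(2/\tau)^c$. Turning them into cliques gives a chordal graph that contains the tree, all strong pairs and the original model. A chordal supergraph of an exact model is exact. □

## 4 Learning with the Tree as a Guide

The best $k$-tree that contains a given Hamiltonian path, or a given spanning tree of bounded degree, can be found by dynamic programming [9, 8]. These results do not say whether an exact model is among the candidates. Theorem 2 supplies such a guarantee, but at a larger width. We can keep the width $k$ if we use the tree only to restrict the search and do not insist on retaining its edges.

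We use the recursion of Arnborg, Corneil and Proskurowski [1]. Narasimhan and Bilmes [15] and Chechetka and Guestrin [5] combine this recursion with conditional independence tests that split the attributes outside a candidate separator. Their guarantees assume *strong connectivity*, a lower bound on the conditional mutual information across all splits of the components of the unknown join tree. The methods of [4, 13] recover the graph under a lower bound on the strength of its interactions. Apart from positivity, which [15, 5] do not need, our assumption concerns only the $n-1$ edge weights of the optimal spanning tree. These can be estimated from the data. Interactions in the true model may be arbitrarily weak or invisible in pairwise marginals.

The algorithm needs only $k$ and $\tau$. Hats denote empirical quantities.

1. Construct an optimal spanning tree for $\hat I$. Let $F$ be the forest of its edges with $\hat I\ge\tau/2$.

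2. For each set $S$ of $k$ attributes, let $L(S)=\{b\notin S:\hat I(b;S)\ge\tau/4\}$. Delete from $F$ all edges that meet $S\cup L(S)$. The resulting components in $V\setminus S$ are the *pieces* of $S$. A union of pieces is *admissible* for $S$.

3. Put $\varphi(S,\emptyset)=0$. For nonempty admissible sets $A$, in order of increasing size, compute
$$\varphi(S,A)=\min\Bigl\{\hat H(v\mid S)+\sum_{s\in S\cup\{v\}}\varphi(S^s,A^s)\Bigr\},\qquad S^s=(S\cup\{v\})\setminus\{s\}.$$
The minimum ranges over all $v\in A$ and all partitions of $A\setminus\{v\}$ into possibly empty sets $A^s$ that are admissible for $S^s$. It is infinite if there is no such choice.

4. Minimize $\hat H(S)+\varphi(S,V\setminus S)$ over $S$. Return the graph in which this set is a clique and each attribute $v$ chosen in step 3 is joined to the set on which it was conditioned.

**Theorem 3:** Fix $k$, $\delta$ and $\tau$. There are constants $\eta>0$ and $C$ for which the following holds. Let $P$ be a $\delta$-positive distribution on $n>k$ attributes that has an exact model of width at most $k$, and let its optimal spanning tree have at most $d$ weak edges.

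(a) Suppose that in a dataset of $N$ cases all relative frequencies on sets of at most $k+1$ attributes are within $\eta$ of the probabilities under $P$. Then the algorithm uses $O(Nn^{k+1}+2^{(k+2)d}n^{k+2})$ arithmetic operations. It returns a $k$-tree whose maximum likelihood is at least that of every exact model of $P$ of width at most $k$.

(b) Let $0<\varepsilon,\gamma<1$, and let the dataset consist of
$$N\ge C\,\frac{n\log(n/\varepsilon)+\log(1/\gamma)}{\varepsilon^2}$$
independent cases from $P$. With probability at least $1-\gamma$, part (a) applies and the maximum likelihood distribution of the returned $k$-tree is within total variation distance $\varepsilon$ of $P$.

**Proof:** (a) The domains have at most $1/\delta$ values. By uniform continuity we can choose $\eta<\delta^{k+1}$ so that every mutual information used by the algorithm is estimated with error at most $\tau/8$. Put $M=(16/\tau)^c$.

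Consider first the running time. Every strong pair has $\hat I\ge\tau/2$, so $F$ has at most $d+1$ components. Every edge of $F$ has $I\ge3\tau/8$, and every $b\in L(S)$ has $I(b;S)\ge\tau/8$. By Theorem 1, the degrees in $F$ and the sizes of the sets $L(S)$ are at most $M$. Hence each $S$ has at most

$$\ell=d+1+(k+M)M$$

pieces. For each of the $O(n^{k+1})$ pairs $(S,v)$ there are at most $2^{(k+2)\ell}$ choices of $A$ and the sets $A^s$, and each is checked in time $O(n)$. The frequencies are counted in time $O(Nn^{k+1})$. This gives the stated bound.

Every finite solution of the recursion builds a $k$-tree, and its value is (1). Every exact model of width at most $k$ lies in an exact $k$-tree $G$ whose maximum likelihood is no smaller. So it suffices to show that the recursion can build $G$.

Let $S$ be a $k$-clique of $G$ and $A$ a union of components of $G-S$. Suppose that an edge $\{a,b\}$ of $F$ has $a\in A$ and $b\notin A\cup S$. Then $S$ separates $a$ from $b$, so

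$$I(b;S)\ge I(b;a)\ge3\tau/8.$$

Thus $b\in L(S)$, and the edge is deleted in step 2. Therefore $A$ is admissible for $S$.

We show by induction on $|A|$ that the recursion can build the subgraph of $G$ on $S\cup A$ from $S$. Let $A\ne\emptyset$. Construct $G$ starting from $S$, and let $v$ be the first node of $A$ to be added. Its $k$ earlier neighbors lie in $S$, so $S\cup\{v\}$ is a clique.

No component of the subgraph on $A\setminus\{v\}$ is adjacent to all nodes of this clique, since contracting it would give a clique of size $k+2$ in a graph of treewidth at most $k$. Assign each component to a node $s\in S\cup\{v\}$ to which it is not adjacent, and let $A^s$ be the union of the components assigned to $s$. Then $S^s$ is a $k$-clique and $A^s$ is a union of components of $G-S^s$, so the induction hypothesis applies. The case $A=V\setminus S$ proves (a).

(b) By Hoeffding's inequality and a union bound over $O(n^{k+1})$ frequencies, the hypothesis of (a) fails with probability at most $\gamma/2$. If it holds, the fitted distribution has at least the likelihood of $P$, because $P$ factorizes over $G$.

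The fitted distribution is determined by at most $k$ parents and one table of counts for each attribute. So it belongs to a fixed set of at most $\exp(C'n\log(nN))$ distributions, where $C'$ depends only on $k$ and $\delta$. Let $Q$ be one of them with total variation distance greater than $\varepsilon$ from $P$. By Markov's inequality for the square root of the likelihood ratio, $Q$ has at least the likelihood of $P$ with probability at most

$$\Bigl(\sum_x\sqrt{P(x)Q(x)}\Bigr)^N\le(1-\varepsilon^2)^{N/2}\le e^{-N\varepsilon^2/2}.$$

For sufficiently large $C$ these probabilities sum to at most $\gamma/2$. □

For $d=O(\log n)$ the algorithm thus runs in polynomial time. For bounded $d$ and $N\ge n$, its running time has the order needed to tabulate all candidate cliques directly. If it is given the true marginals in place of frequencies, the same proof shows that the value (1) of its output equals the entropy of $P$. The output is then an exact model of width $k$.

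## 5 Limits of the Extension

We now show that both parameters in Theorem 2 are needed. All our examples rest on one observation.

$(*)$ For every large $m$ divisible by 6 there are a Hamiltonian path and a perfect matching on $m$ nodes whose union has treewidth $\Omega(m)$.

To see this, take a cubic expander on $m/3$ nodes [2]. It has no balanced separator of sublinear size and hence has treewidth $\Omega(m)$. Use its $m$ half-edges as nodes. Let the path visit the three half-edges at each node consecutively, and let the matching join the two halves of each edge. Contracting the triples shows that the expander is a minor of the union.

A matching can be completed to a Hamiltonian path. So there is also a permutation $\pi$ for which the paths $1,\dots,m$ and $\pi(1),\dots,\pi(m)$ together have treewidth $\Omega(m)$.

**Theorem 4:** For infinitely many $n$ there are distributions of each of the following kinds, with at most three values per attribute, for which every exact extension of every optimal spanning tree has width $\Omega(n)$.

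(a) The distribution is $\frac1{20}$-positive and has an exact model of width 3. Every optimal spanning tree has at most two edges with mutual information below $n^{-4}/32$.

(b) The distribution is strictly positive and has an exact model of width 2. Every optimal spanning tree has at most three edges with mutual information below $1/512$.

By (a), for $k\ge3$ and $\delta\le\frac1{20}$ the term $(2/\tau)^c$ in Theorem 2 cannot be replaced by $o(\tau^{-1/4})$, so a power of $1/\tau$ is the right form of the bound. By (b), the dependence on $\delta$ cannot be removed even for cliques of size three.

**Proof:** Both examples contain attributes $a_1,\dots,a_m$ with values $\pm1$. For $z\in\mathbb Z_3$ and $0<\mu\le\frac12$ put

$$p_i(a\mid z)=\tfrac12\bigl(1+\mu\,a\cos(i/m-2\pi z/3)\bigr).$$

Suppose that $Z$ is uniform on $\mathbb Z_3$ and that, given $Z$, the $a_i$ are drawn independently from $p_i(\cdot\mid Z)$. Then each $a_i$ is uniform, and for $i\ne j$

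$$E[a_ia_j]=\tfrac12\mu^2\cos\bigl((i-j)/m\bigr)>\mu^2/4.$$

The mutual information of two uniform signs with correlation $\rho>0$ increases strictly with $\rho$ and is at least $\rho^2/2$. Hence $I(a_i;a_j)$ exceeds $\mu^4/32$ and decreases strictly with $|i-j|$.

Each example has a parameter $\zeta$. For $\zeta=0$ the $a_i$ are distributed as above, and each further attribute is independent of each $a_i$. Then $\{a_i,a_{i+1}\}$ is the unique heaviest pair leaving the set $\{a_1,\dots,a_i\}$. The strict inequalities persist for sufficiently small $\zeta>0$, which we now fix. Thus every optimal spanning tree contains the path $a_1,\dots,a_m$. By the choice of $\pi$, it suffices to force the path $a_{\pi(1)},\dots,a_{\pi(m)}$, or a subdivision of it, into every exact model.

(a) Take $\mu=1/m$, two further attributes $s_1,s_2\in\mathbb Z_3$, and

$$P(s_1,s_2,a_1,\dots,a_m)\ \propto\ \exp\Bigl(\zeta\sum_{i<m}a_{\pi(i)}a_{\pi(i+1)}\Bigr)\prod_ip_i(a_i\mid s_1-s_2).$$

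For $\zeta=0$, each of $s_1$ and $s_2$ is independent of $Z=s_1-s_2$, as required. The cliques $\{s_1,s_2,a_{\pi(i)},a_{\pi(i+1)}\}$ form an exact model of width 3. For $\zeta>0$, the attributes $a_{\pi(i)}$ and $a_{\pi(i+1)}$ are dependent given all others, so every exact model joins them.

Changing $s_1$ or $s_2$ changes $P$ by a factor of at most $((m+1)/(m-1))^m\le9$. Changing one $a_i$ changes it by a factor of at most $3e^{4\zeta}$. So $P$ is $\frac1{20}$-positive. Only two tree edges lie outside the path $a_1,\dots,a_m$.

(b) Take $\mu=\frac12$ and further attributes $x_0,\dots,x_m\in\mathbb Z_3$, with $x_0$ uniform. The differences $Z_i=x_i-x_{i-1}$ form a Markov chain that is independent of $x_0$, starts uniformly, and moves to each other value with probability $\zeta$. Given the $x_i$, draw the attributes $a_{\pi(i)}$ independently from $p_{\pi(i)}(\cdot\mid Z_i)$.

For $\zeta=0$ all differences equal one variable $Z$, and each $x_i=x_0+iZ$ is independent of $Z$, as required. Moreover $x_i=x_{i+3}$. So for small $\zeta$ the pairs with mutual information above $1/512$ form at most four components, which leaves at most three weak tree edges.

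The cliques $\{x_{i-1},x_i,x_{i+1}\}$ and $\{x_{i-1},x_i,a_{\pi(i)}\}$ form an exact model of width 2. For $\zeta>0$ the distribution is strictly positive, and the distribution of $a_{\pi(i)}$ given all other attributes depends on both $x_{i-1}$ and $x_i$. Hence every exact model contains the path $a_{\pi(1)},x_1,a_{\pi(2)},x_2,\dots,a_{\pi(m)}$. □

In these examples two attributes together carry information that neither carries alone. In a Gaussian distribution this effect is limited by the condition number. As a consequence, weak edges need no separate treatment there, and we can determine the order of the required width.

**Theorem 5:** Let $P$ be a nonsingular Gaussian distribution with an exact model of width at most $k$, where $k\ge1$. Let the ratio of the largest to the smallest eigenvalue of its correlation matrix be at most $\kappa$. Then every optimal spanning tree has an exact extension of width $O(\kappa k^2)$.

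Conversely, for all $k\ge9$ and all $\kappa$ above an absolute constant, there is such a distribution for which every exact extension of every optimal spanning tree has width $\Omega(\kappa k^2)$. The implied constants are absolute.

**Proof:** Let $\Sigma=(\rho_{ab})$ be the correlation matrix, $G$ the exact model and $T$ the tree. Mutual information increases with $|\rho_{ab}|$, so $T$ results from Kruskal's algorithm for these weights, with suitably broken ties. We may assume that no edge of $T$ has correlation zero. Otherwise these edges join mutually independent groups of attributes, which we treat separately and then reconnect by bridges.

Let $S$ be a clique of $G$. Call an edge $\{a,b\}$ of $T$ *crossing* if its ends lie in different components of $G-S$. At most $k$ steps of Kruskal's algorithm merge two components that both meet $S$. When any other crossing edge is inserted, the component of one end, say $a$, does not meet $S$. Hence $|\rho_{as}|\le|\rho_{ab}|$ for all $s\in S$.

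Let $w_b=\Sigma_{SS}^{-1}\Sigma_{Sb}$ be the vector of regression coefficients of $b$ on $S$. Conditional independence gives $\rho_{ab}=\sum_{s\in S}w_{bs}\rho_{as}$. Therefore $\|w_b\|_1\ge1$, and so $\|w_b\|_2^2\ge1/|S|$. On the other hand,

$$\sum_{b\in V}\|w_b\|_2^2=\mathrm{tr}\bigl(\Sigma_{SS}^{-1}(\Sigma^2)_{SS}\Sigma_{SS}^{-1}\bigr)\le\lambda_{\max}(\Sigma)\,\mathrm{tr}\bigl(\Sigma_{SS}^{-1}\bigr)\le\kappa|S|.$$

So all crossing edges can be covered by $k+\kappa(k+1)^2$ attributes.

We use two standard facts [11]. In a chordal graph, every node set $W$ has a clique whose removal leaves at most half of $W$ in each component. Conversely, if in some graph every $W$ can be split in this way by removing at most $t$ nodes, then the treewidth is $O(t)$. Removing a suitable clique of $G$ together with the cover of its crossing edges splits $W$ in $G\cup T$. This proves the upper bound.

For the lower bound, let $h\ge4$ be the largest even number with $2h+1\le k$. Let $q$ be a large integer, and put $m=6qh^2$ and $\mu=2/\sqrt{qh}$. Take the path and the matching from $(*)$. Give both nodes $i$ of the $l$-th matching edge the unit vector

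$$v_i=\sqrt{2/h}\,\bigl(\cos j\theta_l,\ \sin j\theta_l\bigr)_{j=1,\dots,h/2},\qquad\theta_l=4\pi l/m.$$

Then $\sum_iv_iv_i^{\top}$ is $m/h$ times the identity. For distinct nodes $i,i'$ that are not matched, $|\langle v_i,v_{i'}\rangle|<1$.

Let $u$ and $g$ be independent standard Gaussian vectors in $\mathbb R^h$. Independently, let $e_1,\dots,e_m$ be a Gaussian Markov chain along the path, with unit variances and correlation $\zeta$ between neighbors. The attributes, all of variance one, are

$$s_j^{\pm}=\sqrt{1-1/q}\;u_j\pm g_j/\sqrt q\quad(j\le h),\qquad a_i=\mu\langle v_i,g\rangle+\sqrt{1-\mu^2}\;e_i\quad(i\le m).$$

The $s_j^\pm$ determine $g$. So the path, together with all edges that meet some $s_j^\pm$, is an exact model of width $2h+1$. For $\zeta>0$ every exact model contains the path.

For $\zeta=0$, an attribute $a_i$ has correlation $\mu^2$ with its partner in the matching. Its absolute correlation with any other $a_{i'}$ is smaller, and with any $s_j^\pm$ it is at most $\mu\sqrt{2/(qh)}<\mu^2$. Hence for small $\zeta>0$ every optimal spanning tree contains the matching. By $(*)$, every exact extension has width $\Omega(qh^2)$.

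It remains to bound the condition number. Since $\mu^2m/h=24$, the linear map from $(u,g,e)$ to the attributes has norm $O(1)$. Its inverse has norm $O(\sqrt q)$, because $g_j=\sqrt q\,(s_j^+-s_j^-)/2$, while $1-1/q$ and $1-\mu^2$ are at least $\frac12$. For small $\zeta$ the condition number is therefore at most $C_0q$, with an absolute constant $C_0$. The choice $q=\lfloor\kappa/C_0\rfloor$ completes the proof. □

## 6 Conclusions and Future Work

We studied whether starting from an optimal spanning tree is compatible with reaching an exact model of small width. For $\delta$-positive discrete distributions with an exact model of bounded width it is, provided that the tree has few weak edges. The tree then also restricts the search enough to learn a model of the original width in polynomial time. Without either condition, cliques of linear size may be forced. For Gaussian distributions the required width is at most of order $\kappa k^2$, and this order is attained for large $k$ and $\kappa$.

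These results are theoretical. Our exponent $c(k,\delta)$ is very large, whereas Theorem 4 only shows that an exponent of at least $\frac14$ can be necessary. The actual cost of the algorithm depends on the number of pieces found in the data, which we have not studied experimentally. Furthermore, our upper bounds assume that an exact model of small width exists, and our lower bounds concern exact representation only. It remains open how the width of an extension trades off against its fit when an approximation is accepted, and whether there is a possibilistic counterpart of Theorem 2.
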